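# Learning a Rule with Near-Maximum Treatment Effect in Polynomial Time without a Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery asks for an interpretable rule that selects the individuals who benefit most from a treatment. Under an exact partition model, this task reduces to supervised learning. The reduction gives no efficient algorithm, and finding even an approximately best rule is NP-hard in general.

We give a polynomial-time approximation scheme that needs neither a partition model nor a splitting heuristic. Suppose that conditioning on earlier covariates changes the distribution of each of the $d$ covariates by at most a factor $C$. From trial data, the algorithm returns a single rule whose effect is within $\varepsilon$ of the best rule covering a given fraction of the population, however many conditions that rule has. It runs in time $d^{\mathrm{poly}(C/\varepsilon)}$. Under the Exponential Time Hypothesis, the exponent must grow polynomially in both $C$ and $1/\varepsilon$. In particular, arbitrary bounded covariates measured with Laplace noise admit polynomial time, whereas Gaussian noise gives complexity $\exp\exp\Theta(\sqrt{\log d})$.

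## Introduction

A subgroup analysis is useful when its output can be read and applied, like the eligibility criteria of a trial. Subgroups are therefore described by rules, that is, conjunctions of conditions on single covariates.

Yang et al. (2025) study the subgroup with the maximum average treatment effect. They show that if the outcome depends on the covariates only through a partition, then one of its cells is optimal, and they fit the partition with CART. They name the exact-partition assumption as a limitation. The computational question also remains, because CART need not find the partition.

We ask when a rule with near-maximum effect can be found efficiently with no assumption on the outcome. Short rules can be enumerated, so the difficulty lies in long ones. A rule may have hundreds of conditions, each excluding a rare diagnosis or an extreme measurement, and still cover half of the population.

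Our answer uses one parameter $C$ of the covariate distribution. It equals $1$ for independent covariates and never exceeds $d+1$. For a fixed subgroup size we prove the following bounds, where $c>0$ is a constant and $\varepsilon,\sigma$ are fixed in the last two rows.

| Covariates | Time achieved | Time ruled out |
|---|---|---|
| $C$-dependent | $d^{\mathrm{poly}(C/\varepsilon)}$ | $d^{O(C^c)}$, and $f(\varepsilon)\,d^{o(\varepsilon^{-1/22})}$ for $C=2$ |
| Any law on $[0,1]^d$ plus Laplace noise of scale $\sigma$ | $\mathrm{poly}(d)$ | |
| Any law on $[0,1]^d$ plus $N(0,\sigma^2)$ noise | $\exp\exp O(\sqrt{\ln d}/\sigma)$ | $\exp\exp(c\sqrt{\ln d}/\sigma)$ |

In the partition model, with rules as cells, we also allow an unknown and arbitrary propensity score, subject to overlap.

The main idea is that a long rule has a short *signed* surrogate, built from a few of its conditions with very large weights. The surrogate is far from the rule pointwise, but close to it after averaging given the earlier covariates. This lets us construct a real rule one block of covariates at a time.

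## Related Work

Existing work follows three approaches.

The first searches over rules directly. Examples are bump hunting (Friedman and Fisher 1999), interaction trees (Su et al. 2009) and causal trees (Athey and Imbens 2016). These greedy methods carry no approximation guarantee. Without distributional assumptions, it is NP-hard to find a conjunction that noticeably beats random guessing, even when an almost perfect one exists (Feldman et al. 2009).

The second competes with the best rule but outputs a more complicated classifier. Polynomial regression does this for product distributions (Blais, O'Donnell, and Wimmer 2010) and for classes of graphical models (Chandrasekaran et al. 2026). For arbitrary binary covariates, Diakonikolas, Kane, and Ren (2025) achieve time $2^{\tilde O(d^{1/3})}$. None of these methods returns a rule.

The third, proper agnostic learning, returns a member of the target class. Feldman and Kothari (2014) treat product distributions whose bits have probabilities bounded away from $0$ and $1$, where only short conjunctions matter. Diakonikolas et al. (2021) treat halfspaces under the Gaussian distribution. To our knowledge, no polynomial-time approximation scheme was known for rules of unrestricted length, even for independent continuous covariates.

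We borrow exhaustive sampling from Arora, Karger, and Karpinski (1999), and block-by-block replacement from Goldreich, Goldwasser, and Ron (1998). Both were developed for dense graph problems. Our dependence condition is a multiplicative variant of that of Santha and Vazirani (1986).

## Theory

We first state the problem and the model, and then prove three lemmas about long rules.

### Preliminaries

**Structural causal models.** We observe independent copies of $(X,T,Y)$, where $X\in\mathbb R^d$ with $d\ge2$, $T=f_T(X,N_T)\in\{0,1\}$ and $Y=f_Y(T,X,N_Y)\in[0,1]$. The variables $X,N_T,N_Y$ are independent. The propensity score $\pi(X)=P(T=1\mid X)$ lies in $[\rho,1-\rho]$. Put $\mu_t(X)=E[Y\mid X,T=t]$ and $\tau=\mu_1-\mu_0$. Running times include the time to read the sample.

**Subgroups and rules.** A *literal* $e$ is a condition $X_j\in R_e$. Let $v_e=\mathbf 1[X_j\notin R_e]$ indicate its violation, and let $p_e=Ev_e$. A *rule* $K$ is a set of literals on distinct covariates. We identify it with the subgroup it selects, so $\mathbf 1_K=\prod_{e\in K}(1-v_e)$ and $P(K)=E\mathbf 1_K$. In an *interval rule*, every $R_e$ is an interval. This includes conjunctions of binary covariates.

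### Causal subgroup discovery

The treatment effect of a subgroup is
$$A(K)=E[Y\mid do(T{=}1),K]-E[Y\mid do(T{=}0),K]=E[\tau\mathbf 1_K]/P(K).$$

**Definition 1.** Let $A^*_\alpha$ be the supremum of $A(K)$ over interval rules with $P(K)\ge\alpha$. The *$(\alpha,\varepsilon)$-problem* is to output, with probability at least $0.9$, an interval rule $\hat K$ with
$$P(\hat K)\ge(1-\varepsilon)\alpha,\qquad A(\hat K)\ge A^*_\alpha-\varepsilon .$$

### Our proposed model

Let $\mathcal F_j$ be the $\sigma$-field generated by $X_1,\dots,X_j$.

**Definition 2.** The covariates are *$C$-dependent* if, for every $j$ and every measurable $B$, almost surely
$$\frac1C\le\frac{P(X_j\in B\mid\mathcal F_{j-1})+1/d}{P(X_j\in B)+1/d}\le C .$$

The condition requires no sparsity and no decay of correlations. The learner knows only $C$ and the order of the covariates.

**Proposition 1.** *Every distribution is $(d+1)$-dependent. The following are $C$-dependent in every order.*

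1. *Independent covariates, with $C=1$.*
2. *A pairwise Markov random field with arbitrary single-site measures and interactions satisfying $\sum_i\|\psi_{ij}\|_\infty\le b$ for each $j$, with $C=e^{4b}$.*
3. *$X=U+N$, where $U$ has any law on $[0,1]^d$ and $N$ is independent of $U$ with i.i.d. coordinates. For Laplace noise of scale $\sigma$, $C=e^{1/\sigma}$. For $N(0,\sigma^2)$ noise, $C=2\exp(\sqrt{2\ln d}/\sigma+1/(2\sigma^2))$.*

The proof is in Appendix I.

From now on, $X$ is $C$-dependent. Give each literal a *weight* $q_e\in[p_e+1/d,\ p_e+4/d]$, and write $q(K)=\sum_{e\in K}q_e$. For an accuracy $\varepsilon\in(0,1/2]$, set
$$\lambda=C\Bigl(1+\ln\frac1\varepsilon\Bigr)+4,\qquad \gamma=\frac{\varepsilon}{15C\lambda},\qquad \theta=\frac{\gamma^3}{6C^2\lambda},\qquad s=\frac{3\lambda}{\theta}.$$

**Lemma 1.** *If $P(K)\ge\varepsilon$, then $q(K)\le\lambda$. If $I$ is a rule on covariates after the $i$-th, then*
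$$E\Bigl[\prod_{e\in I}v_e\Bigm|\mathcal F_i\Bigr]\le\prod_{e\in I}Cq_e. \tag{1}$$

*Proof.* For a literal $e$ on $X_j$, Definition 2 gives
$$p_e/C-1/d\le E[v_e\mid\mathcal F_{j-1}]\le Cq_e .$$
Condition successively, starting from the last covariate. The upper bound gives (1). The lower bound gives $P(K)\le\exp(1-\sum_{e\in K}p_e/C)$. Finally, $q(K)\le\sum_{e\in K}p_e+4$. ∎

Put $\omega_e=\min(1,q_e/\theta)$. The *surrogate* of a rule $S$ is
$$G_S=\prod_{e\in S}\Bigl(1-\frac{v_e}{\omega_e}\Bigr).$$
Below, $\|\cdot\|$ is the Euclid norm.

**Lemma 2 (Short surrogates).** *Let $K$ be a rule on covariates after the $i$-th, with $q(K)\le\lambda$. Let $W$ be any random vector with $\|W\|\le1$, depending on $X$ arbitrarily. Then some $S\subseteq K$ with $|S|\le s$ satisfies*
$$E\,\bigl\|E[W(G_S-\mathbf 1_K)\mid\mathcal F_i]\bigr\|^2\le\gamma^3 .$$

*Proof.* Include each $e\in K$ in $S$ independently with probability $\omega_e$. Then $E|S|\le\lambda/\theta$. The variables $\xi_e=\mathbf 1[e\in S]/\omega_e-1$ are independent, with mean $0$ and variance at most $\theta/q_e$.

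Write $\xi_I$ and $v_I$ for products over $I$. Expanding $G_S=\prod_{e\in K}(1-v_e-\xi_ev_e)$ gives
$$G_S-\mathbf 1_K=\sum_{\emptyset\ne I\subseteq K}(-1)^{|I|}\,\xi_I\,v_I\,\mathbf 1_{K\setminus I}.$$
Averaging over $S$, we obtain
$$\begin{aligned}
E_S\bigl\|E[W(G_S-\mathbf 1_K)\mid\mathcal F_i]\bigr\|^2
&\overset{(a)}{=}\sum_{I\ne\emptyset}E_S[\xi_I^2]\,\bigl\|E[Wv_I\mathbf 1_{K\setminus I}\mid\mathcal F_i]\bigr\|^2\\
&\overset{(b)}{\le}\sum_{I\ne\emptyset}\ \prod_{e\in I}\frac{\theta}{q_e}(Cq_e)^2\\
&\le e^{\theta C^2\lambda}-1\ \overset{(c)}{\le}\ \gamma^3/3 .
\end{aligned}$$
Here (a) uses the orthogonality of the $\xi_I$, (b) uses $\|W\|\le1$ and (1), and (c) uses $\theta C^2\lambda=\gamma^3/6$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$. ∎

A rule of small weight acts almost linearly. The next lemma shows that one surrogate gives the linear coefficients for all such rules at once.

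**Lemma 3 (Linearization).** *Let $\phi,\hat\phi$ be random vectors with $\|\phi\|\le1$ and $E\|\hat\phi-\phi\|^2\le\gamma^3$. Every rule $L$ with $q(L)\le\gamma$ satisfies*
$$\Bigl\|E[\phi\mathbf 1_L]-E\phi+\sum_{e\in L}E[\hat\phi\,v_e]\Bigr\|\le2C\gamma^2 .$$

*Proof.* Let $N=\sum_{e\in L}v_e$. For distinct $e,f\in L$, conditioning on the covariates before the later one gives $E[v_ev_f]\le Cq_eq_f$. Hence $E\binom N2\le C\gamma^2/2$ and $EN^2\le\gamma+C\gamma^2\le2\gamma$.

The vector in the statement equals
$$E[\phi(\mathbf 1_L-1+N)]+E[(\hat\phi-\phi)N].$$
Since $0\le\mathbf 1_L-1+N\le\binom N2$, the first term has norm at most $C\gamma^2/2$. By Cauchy–Schwarz, the second has norm at most $\sqrt2\,\gamma^2$. ∎

## Learning the Subgroup from Data

We first solve a more general problem. Fix a list of $n\ge d$ literals and an observed vector $W\in\mathbb R^r$ with $\|W\|\le1$. We seek a short list of rules that approximately realizes every attainable value of $E[W\mathbf 1_K]$. The algorithm has three steps.

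**Step 1: weights.** Estimate each $p_e$ within $1/d$, round up to a multiple of $1/d$, and add $2/d$. This gives valid weights $q_e$.

**Step 2: coefficients.** For a rule $L$, a rule $S$ with $|S|\le s$ and a literal $e$, put
$$a(L,S,e)=E[W\,\mathbf 1_L\,G_S\,v_e].$$
There are at most $n4^n$ such triples, and $|G_S|\le d^s$. By Hoeffding's inequality, a fresh sample of size $d^{2s}\,\mathrm{poly}(n,r,1/\gamma)$ estimates all of them within $\gamma^2/(4d)$. We compute an estimate only when it is needed, and round its coordinates to multiples of $\gamma^2/(4dr)$. The rounded estimates satisfy
$$\|\hat a(L,S,e)-a(L,S,e)\|\le\gamma^2/(2d). \tag{2}$$

**Step 3: search.** A node of the search tree is a pair $(L,i)$, where $L$ is a rule on the first $i$ covariates. The root is $(\emptyset,0)$. For each $i<i'\le d$, the node has children $(L\cup L',i')$ of two kinds.

- If $i'=i+1$, then $L'$ may be empty or any single literal on $X_{i'}$.
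- Take any rule $S$ with $|S|\le s$ on covariates after the $i'$-th. Define the *signature* of a rule $L'$ on $X_{i+1},\dots,X_{i'}$ as
$$\Bigl(q(L'),\ \sum_{e\in L'}\hat a(L,S,e)\Bigr).$$
Keep one $L'$ for each attainable signature with $q(L')\le\gamma$.

Signatures are additive, so dynamic programming over the covariates finds these representatives. Explore the tree to depth $\lfloor3\lambda/\gamma\rfloor$, and output every $L$ for which $(L,d)$ is reached.

**Theorem 1.** *The algorithm runs in time $n^{O(rC^{13}\varepsilon^{-4}\log^7(1/\varepsilon))}$. With probability at least $0.99$, for every rule $K$ over the given literals with $P(K)\ge\varepsilon$, the output contains a rule $\hat K$ with*
$$\bigl\|E[W\mathbf 1_{\hat K}]-E[W\mathbf 1_K]\bigr\|\le\varepsilon .$$

*Proof.* For each $S$, the signatures lie on a grid with $n^{O(rs)}$ points. Each node therefore has $n^{O(rs)}$ children, and the total time is $n^{O(rs\lambda/\gamma)}$. Substituting the parameters gives the stated bound.

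Assume that Steps 1 and 2 succeed, which we can arrange with probability $0.99$. Fix $K$. By Lemma 1, $q(K)\le\lambda$.

Split the covariates into consecutive blocks as follows. Add the next covariate to the current block if the weight of $K$ in that block stays at most $\gamma$, and otherwise start a new block. Each block has weight at most $\gamma$ or is a single covariate. Any two consecutive blocks have total weight above $\gamma$, so there are $m\le3\lambda/\gamma$ blocks. Let $K_t$ be the part of $K$ in block $t$, and let $i_t$ be the last index of that block.

We construct a path in the search tree that chooses a rule $L_t$ in block $t$. Write $L_{\le t}$, $L_{<t}$ and $K_{>t}$ for the corresponding unions, and put
$$H_t=E[W\,\mathbf 1_{L_{\le t}}\,\mathbf 1_{K_{>t}}].$$
If block $t$ is a single covariate, choose $L_t=K_t$, so that $H_t=H_{t-1}$.

Otherwise, apply Lemma 2 to $K_{>t}$ and the vector $W\mathbf 1_{L_{<t}}$ to obtain $S$. Define
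$$\phi=E[W\mathbf 1_{L_{<t}}\mathbf 1_{K_{>t}}\mid\mathcal F_{i_t}],\qquad \hat\phi=E[W\mathbf 1_{L_{<t}}G_S\mid\mathcal F_{i_t}].$$
These satisfy the hypotheses of Lemma 3. For a literal $e$ in block $t$, the variable $v_e$ is $\mathcal F_{i_t}$-measurable, so $E[\hat\phi v_e]=a(L_{<t},S,e)$.

Let $L_t$ be the representative with the same signature as $K_t$. Then
$$\begin{aligned}
\|H_t-H_{t-1}\|
&\overset{(a)}{=}\bigl\|E[\phi\mathbf 1_{L_t}]-E[\phi\mathbf 1_{K_t}]\bigr\|\\
&\overset{(b)}{\le}4C\gamma^2+\Bigl\|\sum_{e\in L_t}a(L_{<t},S,e)-\sum_{e\in K_t}a(L_{<t},S,e)\Bigr\|\\
&\overset{(c)}{\le}5C\gamma^2 .
\end{aligned}$$
Here (a) is the tower property and (b) applies Lemma 3 twice. Step (c) uses the equal signatures, (2), and the fact that a rule has at most $d$ literals.

The rule $\hat K=L_{\le m}$ is in the output, and $\|H_m-H_0\|\le15C\lambda\gamma=\varepsilon$. ∎

We now turn to treatment effects.

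**Theorem 2.** *Let the covariates be $C$-dependent.*

1. *If $\pi$ is known, the $(\alpha,\varepsilon)$-problem can be solved in time $d^{\mathrm{poly}(C/(\alpha\varepsilon\rho))}$, for arbitrary $\mu_0$ and $\mu_1$.*
2. *Suppose $\pi$ is unknown, and $\mu_0,\mu_1$ are constant on the cells of an unknown partition into $k$ interval rules. Then it can be solved in time $(dk)^{\mathrm{poly}(C\log(2k)/(\alpha\varepsilon\rho))}$. If a best cell has probability at least $\alpha$, the output is within $\varepsilon$ of the maximum effect over all subsets of $\mathbb R^d$.*

*Proof.* Let $\delta=\alpha\varepsilon/30$. We use a score $Z$ with
$$|Z|\le1/\rho,\qquad E\bigl|E[Z\mid X]-\tau(X)\bigr|\le\delta. \tag{3}$$
In part 1, take $Z=TY/\pi(X)-(1-T)Y/(1-\pi(X))$. For part 2, Appendix I constructs $Z$ by least squares.

*Discretization.* Draw $O((d/\delta)\log(d/\delta))$ points. By the $\epsilon$-net theorem (Haussler and Welzl 1987), with probability $0.99$ they meet, in every coordinate, every interval of probability above $\delta/(2d)$. Use as literals the closed intervals between sample values.

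Shrinking an interval to the convex hull of its sample values removes at most two intervals free of sample values. Hence every interval rule either has probability at most $\delta$ or contains a rule over our literals that loses probability at most $\delta$.

*A good candidate.* Write $u(K)=E[\tau\mathbf 1_K]$. Choose $K^*$ with $P(K^*)\ge\alpha$ and $A(K^*)\ge A^*_\alpha-\delta$. Apply Theorem 1 with $W=(1,\rho Z)/\sqrt2$ and accuracy $\rho\delta/2$. By the discretization and (3), the output contains a rule $K'$ with
$$|P(K')-P(K^*)|\le2\delta,\qquad |u(K')-u(K^*)|\le4\delta .$$

*Selection.* Use a fresh sample to compute estimates $\hat P$ within $\delta$ of $P$, and $\hat u$ within $2\delta$ of $u$, for all output rules. Among those with $\hat P\ge\alpha-3\delta$, return the rule $\hat K$ maximizing $\hat u/\hat P$. The rule $K'$ is eligible, and $P(\hat K)\ge\alpha-4\delta\ge(1-\varepsilon)\alpha$.

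Whenever $|u|\le P$,
$$|\hat u/\hat P-u/P|\le(|\hat u-u|+|\hat P-P|)/\hat P .$$
Apply this to the estimates and true values of $\hat K$, and then to the estimates of $K'$ and the true values of $K^*$. This gives
$$A(\hat K)\ge A(K^*)-\frac{3\delta+9\delta}{0.9\,\alpha}\ge A^*_\alpha-\varepsilon .$$

Finally, in the partition model every subgroup effect is an average of cell effects (Yang et al. 2025, Theorem 2). This gives the last claim. ∎

Applying Theorem 1 with $W=\pm1$ a class label similarly gives a proper agnostic learner for axis-parallel boxes, once the empty box is added to the output.

## Lower Bounds

We assume the randomized Exponential Time Hypothesis (ETH): no randomized algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$. We use two known consequences.

- There are constants $\Delta$, $c_0>0$ and $0<\iota_0<\iota_1$ with the following property. For $N$-vertex graphs of degree at most $\Delta$, no algorithm running in time $2^{N^{c_0}}$ distinguishes independence number at least $\iota_1N$ from at most $\iota_0N$. This follows from the NP-hardness of this gap problem (Papadimitriou and Yannakakis 1991; Arora et al. 1998).
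- No algorithm finds $k$-cliques in time $f(k)N^{o(k)}$, for any computable $f$ (Chen et al. 2006).

**Theorem 3.** *Assume ETH. There are constants $\alpha_0,\varepsilon_0,c>0$ such that the following hold, even when $T$ is a fair coin and $Y$ is binary.*

1. *The $(\alpha_0,\varepsilon_0)$-problem for $C$-dependent binary covariates cannot be solved in time $d^{O(C^c)}$.*
2. *Fix $\sigma>0$. For arbitrary covariates in $[0,1]^d$ measured with $N(0,\sigma^2)$ noise, it cannot be solved in time $\exp\exp(c\sqrt{\ln d}/\sigma)$.*
3. *For $2$-dependent binary covariates and $\alpha\ge1/2$, the $(\alpha,\varepsilon)$-problem cannot be solved in time $f(\varepsilon)\,d^{o(\varepsilon^{-1/22})}$.*

### Dependence and Gaussian noise

*Proof of parts 1 and 2.* Take a graph as above, with at least one edge. Let a hidden variable $U$ be a uniform single vertex with probability $1/2$, and a uniform edge otherwise. Put $Y=T\cdot\mathbf 1[|U|=1]$, so that $A(K)=P(|U|=1\mid K)$.

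Each vertex $a$ has its own group of covariates. Given $U$, the groups are independent, and group $a$ has law $P_1$ if $a\in U$ and $P_0$ otherwise. For a small constant $\eta$, we will choose these laws so that some rule $F$ on one group satisfies
$$P_0(F)\ge1-\eta/N,\qquad P_1(F)\le\eta. \tag{4}$$
Define
$$\Psi(K)=2P(K,|U|=1)-\Delta P(K,|U|=2).$$

We first show that every rule $K$ yields an independent set of size at least $N\Psi(K)-1$. Let $b_a$ and $b'_a$ be the probabilities that group $a$ passes $K$ under $P_0$ and $P_1$. Put $z_a=\min(b_a,b_a')\prod_{g\ne a}b_g$. Then
$$P(K\mid U=\{a\})\le z_a+(1-b_a)\prod_{g\ne a}b_g,\qquad P(K\mid U=\{a,a'\})\ge z_az_{a'} .$$
The terms $(1-b_a)\prod_{g\neq a}b_g$ sum to at most $1$.

Select each vertex $a$ independently with probability $z_a$, and delete an endpoint of every edge within the selected set. The resulting independent set has expected size at least
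$$\sum_az_a-\sum_{\text{edges }aa'}z_az_{a'}\ge N\Psi(K)-1 .$$

Conversely, suppose there is an independent set of size at least $\iota_1N$. Impose $F$ on every group outside it. By (4), this rule has probability at least $\alpha_0=\iota_1(1-\eta)/2$ and effect at least $1-\eta/(2\alpha_0)$. Any solution $\hat K$ therefore satisfies
$$\Psi(\hat K)\ge(1-\varepsilon_0)\,\alpha_0\Bigl(2-(2+\Delta)\Bigl(\frac{\eta}{2\alpha_0}+\varepsilon_0\Bigr)\Bigr).$$
The right side tends to $\iota_1$ as $\eta,\varepsilon_0\to0$. For small constants, estimating $\Psi(\hat K)$ by sampling thus decides the gap problem.

For part 1, use one binary covariate per vertex, with $P_0(X_a=1)=\eta/N$ and $P_1(X_a=1)=1-\eta$. The literal $X_a=0$ satisfies (4). Here $d=N$ and $C=N/\eta$, so any $c<c_0$ works.

For part 2, use $M$ covariates per vertex, each equal to $\mathbf 1[a\in U]$ plus independent $N(0,\sigma^2)$ noise. Let $F$ require all of them to be at most $\sigma t$. With $\bar\Phi$ the standard normal tail, choose $t$ and $M$ by
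$$e^{t/\sigma-1/(2\sigma^2)}=\frac{2N\ln(1/\eta)}{\eta},\qquad M=\Bigl\lfloor\frac{\eta}{N\bar\Phi(t)}\Bigr\rfloor .$$
For large $N$, we have $\eta/(2N)\le M\bar\Phi(t)\le\eta/N$. Comparing densities gives $\bar\Phi(t-1/\sigma)\ge e^{t/\sigma-1/(2\sigma^2)}\bar\Phi(t)$. Hence $M\bar\Phi(t-1/\sigma)\ge\ln(1/\eta)$, and (4) holds.

Moreover, $\ln d=\ln(NM)=(1+o(1))\,\sigma^2(\ln N)^2/2$. The excluded running time is therefore $\exp(N^{c/\sqrt2+o(1)})$, which is below $2^{N^{c_0}}$ when $c<c_0$. ∎

### Accuracy

*Proof of part 3.* Take an $N$-vertex graph and a large $k$. Put
$$m=\tbinom k2,\qquad p=k^{-10},\qquad \alpha=1-mp,\qquad \varepsilon=k^{-22}.$$
Create a binary covariate $X_e$ for each pair of indices $i<j\le k$ and each ordered edge $(a,b)$. We say that $e$ assigns $a$ to $i$ and $b$ to $j$. Thus $d\le k^2N^2$.

Choose a hidden sign $\zeta$ and a hidden vector $w$ by picking one of the following $2k+2$ options uniformly.

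- $\zeta=+1$, and all $w_e$ equal one common random sign.
- $\zeta=-1$, and $w=0$.
- For each $i$: $\zeta=-1$, and $w_e$ is one common random sign for all $e$ that assign a vertex to $i$.
- For each $i$: $\zeta=+1$, every vertex gets an independent random sign, and $w_e$ is the sign of the vertex that $e$ assigns to $i$.

Unspecified entries of $w$ are zero. Let $D_{ef}$ count the indices to which $e$ and $f$ assign different vertices. Then
$$E\zeta=Ew_e=E[\zeta w_e]=0,\qquad E[\zeta w_ew_f]=\frac{1-D_{ef}}{2k+2}.$$
Given $(\zeta,w)$, the covariates are independent, with $P(X_e=1)=p(1+w_e/2)$. They are $2$-dependent. Put $Y=T(1+\zeta)/2$.

A literal that excludes the value $0$ passes with probability at most $p$. A rule with more than $m$ literals $X_e=0$ has probability at most $1-(m+1)p+O(m^2p^2)$, which is below $(1-\varepsilon)\alpha$. So, ignoring trivial literals, a feasible rule consists of at most $m$ literals $X_e=0$. Every such rule has probability at least $\alpha$.

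For such a rule, inclusion–exclusion to second order gives
$$A(K)=\frac12+\frac{E[\zeta\mathbf 1_K]}{2P(K)}=\frac12+\frac{p^2}{16(k+1)}\sum_{\{e,f\}\subseteq K}(1-D_{ef})+O(k^{-24}).$$
The sum equals $\binom m2$ when $K$ has $m$ literals with no disagreement, and is at most $\binom m2-1$ otherwise. Distinct covariates with the same index pair disagree, so the first case occurs exactly when $K$ describes a $k$-clique.

The resulting gap in effect has order $k^{-21}$, which dominates both $\varepsilon$ and the error term. If a clique exists, every solution therefore reveals one. Since $\varepsilon^{-1/22}=k$, the excluded running time would be $f'(k)N^{o(k)}$. ∎

## Conclusion and Discussion

When the dependence among covariates is bounded, an interpretable rule with near-maximum effect can be found in polynomial time. With a known propensity score, this needs no model for the outcome. The exponent is optimal up to a polynomial, both in the dependence and in the accuracy.

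The result has limitations. The exponents in the running time and the sample size are far too large for practice. We assume no hidden confounding, and our result for unknown propensities still uses the partition model. Jointly Gaussian covariates with constant correlations can have $C$ polynomial in $d$, and we do not settle that case.

## Appendix I: Additional Proofs

**Proof of Proposition 1.** The bound $d+1$ and part 1 are immediate. For the rest, suppose the conditional and marginal laws of $X_j$ are both mixtures of laws $P_u$ that satisfy
$$P_u(B)+1/d\le C\,(P_{u'}(B)+1/d)\quad\text{for all }u,u',B .$$
Averaging over $u$ and $u'$ then gives Definition 2.

For part 2, let $u$ be the values of all other covariates. Each $P_u$ has density in $[e^{-2b},e^{2b}]$ with respect to the normalized single-site measure.

For part 3, let $u=U_j$. With Laplace noise, the density ratio is at most $e^{1/\sigma}$. With Gaussian noise, put $h=(u-u')/\sigma$. At the point $u+\sigma z$, the ratio $dP_u/dP_{u'}$ equals $e^{hz+h^2/2}$. Under $P_u$, it exceeds $C/2$ with probability at most $\bar\Phi(\sqrt{2\ln d})\le1/d$. Hence $P_u(B)\le(C/2)P_{u'}(B)+1/d$, which suffices because $C\ge2$. ∎

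**The score in Theorem 2, part 2.** Let $\eta=c_1(\rho\delta/k)^2$ for a small constant $c_1$. Discretize as in the proof of Theorem 2 with accuracy $\eta$, obtaining $n=\mathrm{poly}(d/\eta)$ literals. Each cell is then within $\sqrt\eta$ in $L_2(P_X)$ of the empty set or of a rule $K$ over these literals.

If $P(K)<\eta$, approximate $\mathbf 1_K$ by zero. Otherwise, Lemma 1 gives $q(K)=O(C\log(1/\eta))$. With $N=\sum_{e\in K}v_e$, the Bonferroni inequalities and (1) give
$$\Bigl|\mathbf 1_K-\sum_{j<D}(-1)^j\tbinom Nj\Bigr|\le\tbinom ND\le2^{-D}3^N,\qquad E\,9^N=\sum_{I\subseteq K}8^{|I|}Ev_I\le e^{8Cq(K)} .$$
So some $D=O(C^2\log(1/\eta))$ makes the $L_2$ error at most $\sqrt\eta$.

Let $\mathcal V$ be the span of all products of fewer than $D$ violation indicators. Its dimension is $M\le(n+1)^D$. Each $\mu_t$ is within $2k\sqrt\eta$ of $\mathcal V$ in $L_2(P_X)$.

In each treatment arm, fit least squares over $\mathcal V$ on $\ell$ observations, and clip the fit to $[0,1]$. For bounded outcomes, the expected squared error is at most $O(M(1+\log\ell)/\ell)$ plus eight times the squared approximation error (Györfi et al. 2002, Theorem 11.3). The covariate law in each arm has density in $[\rho,1/\rho]$ with respect to $P_X$. Therefore
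$$E\|\hat\mu_t-\mu_t\|^2_{L_2(P_X)}\le O\Bigl(\frac{M(1+\log\ell)}{\rho\,\ell}\Bigr)+\frac{32k^2\eta}{\rho^2}.$$
Take $c_1$ small and $\ell=\mathrm{poly}(M/(\rho\delta))$. By Markov's inequality, $Z=\hat\mu_1(X)-\hat\mu_0(X)$ satisfies (3) with probability at least $0.98$. The running time is within the stated bound. ∎
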